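\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{Cor}{Corollary}

\title{The Null Distribution of a Two-Sample Test for Stochastic Block Models via Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fu, Hu, Keita and Liu compare two stochastic block models through the largest singular value of a residual matrix. Their main theorem states that, under the null hypothesis, both extreme eigenvalues of this matrix have Tracy--Widom limits when the number of communities is $K=O(n^{1/6-\tau})$. The difficulty is to show that estimating the parameters does not change the limit, and the existing argument uses isotropic delocalization of eigenvectors and rigidity of eigenvalues. We replace both results by one second moment calculation. Apart from the Tracy--Widom law for matrices with independent entries, the proof needs only linear algebra and Markov's inequality. It shows that estimation moves the extreme eigenvalues by $O_p(K^2/n)$, and so covers all $K=o(n^{1/6})$.
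\end{abstract}

\section{Introduction}\label{Introduction}

Many networks consist of groups of nodes with similar patterns of connection. The stochastic block model of \citet{Holland:1983} describes such a network by a label map $g:\{1,\dots,n\}\to\{1,\dots,K\}$ and a symmetric $K\times K$ matrix $B$. Distinct nodes $i$ and $j$ are joined with probability $P_{ij}=B_{g(i)g(j)}$, independently of all other pairs.

For one network, the fit of the model can be judged from the extreme eigenvalues of the adjacency matrix, standardized by the estimated edge probabilities. \citet{Bickel:2016} obtained a Tracy--Widom limit when $K=1$, and \citet{Lei:2016} did so when $K=O(n^{1/6-\tau})$. More recently, \citet{Hu:2026} inserted sharper norm bounds into Lei's perturbation argument and reached $K=o(n^{1/6})$, under an additional balance condition on the communities.

For two networks on the same nodes, let $\cX=(X_{ij})$ and $\cY=(Y_{ij})$ be independent adjacency matrices with parameters $(g_x,B_x)$ and $(g_y,B_y)$. \citet{Fu:2022} studied the problem
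\[
H_0:(g_x,B_x)=(g_y,B_y)\quad\text{against}\quad H_1:(g_x,B_x)\ne(g_y,B_y).
\]
Their main result, Theorem 1 of that paper, gives Tracy--Widom limits under $H_0$ for a residual matrix built from $\cX+\cY$.

If the parameters were known, the residual matrix would have independent entries and the limit would be an instance of edge universality. The problem is that estimation adds a matrix which depends on the data, and whose norm is much larger than the Tracy--Widom scale $n^{-2/3}$. Following \citet{Lei:2016}, \citet{Fu:2022} expand an arbitrary vector in the eigenbasis of the unperturbed matrix and split the spectrum in two. They control each eigenvector by isotropic delocalization \citep{Bloemendal:2014} and count the eigenvalues near the edge by rigidity \citep{EYY:2012}. Both are deep theorems.

In this paper we give a proof that invokes neither. Let $W$ be the residual matrix formed with the true parameters, and let $\theta$ be a fixed unit vector. We write down an explicit vector $\psi$ such that $(2I-W)\psi$ is close to $\theta$. It follows that $\theta$ is nearly orthogonal to \emph{every} unit vector $v$ with $Wv\approx 2v$. This includes the leading eigenvector of the perturbed matrix as well as that of $W$, so the two largest eigenvalues can be compared directly by their Rayleigh quotients. The only result that we quote is edge universality for independent entries, which the earlier proofs also need in order to identify the limit.

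The vector $\psi$ is a sum over self-avoiding paths, a device with a long history. Three-term recurrences for sums over restricted walks appear in \citet{Bai:1993} and \citet{Sodin:2007}. Self-avoiding paths were used for block models by \citet{Massoulie:2014}, and their second moments were used for spiked Wigner matrices by \citet{Hopkins:2017} and \citet{Ding:2020}. Our splitting of the estimation error comes from \citet{Lei:2016}. We use it in the form given by \citet{Hu:2026}, who also have the bound $O_p(Kn^{-1/2})$ for its low-rank part. Our contribution is the elementary estimate in Lemma \ref{Lemma:paths} and the short comparison that it permits.

We write $\lambda_1(M)\ge\dots\ge\lambda_n(M)$ for the eigenvalues of a symmetric matrix $M$, $\sigma_1(M)=\|M\|$ for its spectral norm, and $\diag(M)$ for its diagonal part. Vectors carry the Euclidean norm, and $TW_1$ is the Tracy--Widom distribution with index 1. The letter $C$ stands for constants that do not depend on $n$ or $K$.

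Section \ref{method} recalls the test and states the theorem, and Section \ref{Discussion} comments on its scope. The proof is in the Appendix.

\section{The Two-Sample Test for Stochastic Block Models}\label{method}

The statistic of \citet{Fu:2022} is formed as follows. From $\cX$, estimate the number of communities and the labels by $\widehat K_x$ and $\widehat g_x$. Let $\widehat B^x_{kl}$ be the average of $X_{ij}$ over the pairs $i\ne j$ with $\widehat g_x(i)=k$ and $\widehat g_x(j)=l$. Do the same for $\cY$, and pool the two fits by their geometric mean,
\[
\widehat P_{ij}=\sqrt{\widehat B^x_{\widehat g_x(i)\widehat g_x(j)}\,\widehat B^y_{\widehat g_y(i)\widehat g_y(j)}}.
\]
The residual matrix $\tilde A$ has zero diagonal and
\begin{equation}\label{eq:At}
\tilde A_{ij}=\frac{X_{ij}+Y_{ij}-2\widehat P_{ij}}{\sqrt{2(n-1)\widehat P_{ij}(1-\widehat P_{ij})}},\qquad i\ne j.
\end{equation}
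The test rejects $H_0$ when $T_n=n^{2/3}[\sigma_1(\tilde A)-2]$ is at least $t_{\alpha/2}$, the upper $\alpha/2$ quantile of $TW_1$.

Under $H_0$ we denote the common parameters by $K$, $g$ and $B$. All three may vary with $n$. The counterpart of $\tilde A$ with the true parameters is the matrix $W$ with zero diagonal and
\begin{equation}\label{eq:W}
W_{ij}=\frac{X_{ij}+Y_{ij}-2P_{ij}}{\sqrt{2(n-1)P_{ij}(1-P_{ij})}},\qquad i\ne j.
\end{equation}

\subsection{The Asymptotic Null Distributions}

Let $n_k$ be the size of community $k$. We work under the hypotheses of \citet{Fu:2022}.

\begin{Ass}\label{Ass:1}
The rows of $B$ are distinct, and its entries lie in a fixed compact subinterval of $(0,1)$.
\end{Ass}

\begin{Ass}\label{Ass:2}
For some constant $c_0>0$, every community has size $n_k\ge c_0n/K$.
\end{Ass}

As in that paper, the community estimators are taken to be \emph{consistent}: with probability tending to one, $\widehat K_x=\widehat K_y=K$ and both $\widehat g_x$ and $\widehat g_y$ equal $g$ up to a renaming of the communities.

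\begin{Thm}\label{Thm:null}
Let $H_0$ and Assumptions \ref{Ass:1} and \ref{Ass:2} hold, and let $\tilde A$ be computed from consistent community estimators. If $K=o(n^{1/6})$, then
\begin{equation}\label{eq:compare}
\lambda_1(\tilde A)=\lambda_1(W)+O_p(K^2/n),\qquad \lambda_n(\tilde A)=\lambda_n(W)+O_p(K^2/n),
\end{equation}
and
\begin{equation}\label{eq:limit}
n^{2/3}[\lambda_1(\tilde A)-2]\dto TW_1,\qquad n^{2/3}[-\lambda_n(\tilde A)-2]\dto TW_1.
\end{equation}
\end{Thm}

Theorem 1 of \citet{Fu:2022} is \eqref{eq:limit} in the case $K=O(n^{1/6-\tau})$ with $\tau>0$. Since $\sigma_1(\tilde A)$ is the larger of $\lambda_1(\tilde A)$ and $-\lambda_n(\tilde A)$, a union bound controls the level of the test.

\begin{Cor}
In the setting of Theorem \ref{Thm:null}, $\limsup_{n\to\infty}\bbP\{T_n\ge t_{\alpha/2}\}\le\alpha$.
\end{Cor}

\section{Discussion}\label{Discussion}

The proof uses the geometric mean only through the fact that it lies between the two estimates. It also applies to the one-sample matrix of \citet{Lei:2016}: omit $Y_{ij}$ and the factors 2 in \eqref{eq:At} and \eqref{eq:W}, and use $\widehat B^x$ in place of the pooled estimate. This gives the one-sample limit for $K=o(n^{1/6})$ without the additional balance condition of \citet{Hu:2026}.

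Lemma \ref{Lemma:paths} bounds squared overlaps by $n^{-1/2}$, whereas isotropic delocalization gives nearly $n^{-1}$ for a single eigenvector. The weaker bound suffices because it holds for all approximate eigenvectors at the edge simultaneously. Edge universality enters the comparison \eqref{eq:compare} only through the much cruder fact that $\lambda_1(\pm W)=2+o_p(n^{-1/3})$. We have treated the null distribution only. The power of the test, which is the subject of Theorem 2 of \citet{Fu:2022}, is a separate question.

\section{Appendix}

Put $N=n-1$. Under $H_0$ and Assumption \ref{Ass:1}, the entries $W_{ij}$ with $i<j$ are independent and satisfy
\begin{equation}\label{eq:moments}
\bbE W_{ij}=0,\qquad \bbE W_{ij}^2=1/N,\qquad |W_{ij}|\le C/\sqrt N.
\end{equation}
The same is true of $-W$.

The result that we quote is the edge universality theorem of \citet[Theorem 2.7]{EKYY:2012}, with the freedom in the diagonal variances given by \citet[Theorem 3.3 and Lemma 3.5 of the arXiv version]{Lee:2014}.

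\begin{Lem}[Edge universality]\label{Lemma:TW}
Let $H$ be a real symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered, with laws that may depend on $i$, $j$ and $n$. Suppose that $\bbE H_{ij}^2=1/n$ for $i\ne j$, that $\bbE H_{ii}^2\le C/n$, and that all $|H_{ij}|\le n^{-\phi}$ for a fixed $\phi\in(1/3,1/2]$. Then $n^{2/3}[\lambda_1(H)-2]\dto TW_1$.
\end{Lem}

For large $n$ the lemma applies to $H=\pm\sqrt{N/n}\,W$ with $\phi=2/5$. As $\sqrt{N/n}=1+O(1/n)$, we obtain
\begin{equation}\label{eq:oracle}
n^{2/3}[\lambda_1(\pm W)-2]\dto TW_1,\qquad\text{and in particular}\quad\|W\|=O_p(1).
\end{equation}

The next lemma takes the place of both delocalization and rigidity.

\begin{Lem}\label{Lemma:paths}
Let $W$ be symmetric with zero diagonal, and let its entries above the diagonal be independent and satisfy \eqref{eq:moments}. Define the random set
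\[
\cV=\{v\in\bbR^n:\ \|v\|\le1,\ \|(2I-W)v\|\le n^{-1/3}\}.
\]
Then, uniformly over deterministic unit vectors $\theta$,
\[
\bbE\sup_{v\in\cV}(\theta^\top v)^2\le Cn^{-1/2}.
\]
\end{Lem}

\begin{proof}
Let $s=1-n^{-1/6}$. A \emph{path} of length $|\gamma|=m\ge0$ is a sequence $\gamma=(\gamma_0,\dots,\gamma_m)$ of distinct nodes. Define its weight, and the vector $\psi$, by
\[
w(\gamma)=s^{m+1}W_{\gamma_0\gamma_1}\cdots W_{\gamma_{m-1}\gamma_m}\theta_{\gamma_m},
\qquad
\psi_i=\sum_{\gamma:\,\gamma_0=i}w(\gamma).
\]
At most $N^m$ paths of length $m$ end at a given node, so
\begin{equation}\label{eq:mass}
\sum_{|\gamma|=m}\bbE\, w(\gamma)^2\le s^{2m+2}\|\theta\|^2\le s^m.
\end{equation}

We sort the terms of $(W\psi)_i=\sum_\gamma W_{i\gamma_0}w(\gamma)$ by the position of $i$ in $\gamma$. Those with $i=\gamma_0$ vanish, and three cases remain.
\begin{itemize}
\item If $i\notin\gamma$, the new edge extends $\gamma$ to a path of positive length starting at $i$. These terms add up to $\psi_i/s-\theta_i$.
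\item If $i=\gamma_1$, then $\gamma$ is a node $j$ followed by a path $\gamma'$ that starts at $i$ and avoids $j$. The term equals $sW_{ij}^2w(\gamma')$, and each $\gamma'$ admits $N-|\gamma'|$ choices of $j$.
\item If $i=\gamma_r$ with $r\ge2$, the new edge closes a cycle.
\end{itemize}
Writing $W_{ij}^2=1/N+(W_{ij}^2-1/N)$ in the second case gives the exact identity
\begin{equation}\label{eq:identity}
W\psi=(s+s^{-1})\psi-\theta-sa+sb+c,
\end{equation}
where
\begin{gather*}
a_i=\sum_{\gamma:\,\gamma_0=i}\frac{|\gamma|}{N}\,w(\gamma),\qquad
b_i=\sum_{\gamma:\,\gamma_0=i}\ \sum_{j\notin\gamma}\Big(W_{ij}^2-\frac1N\Big)w(\gamma),\\
c_i=\sum_{\gamma:\ i\in\{\gamma_2,\dots,\gamma_{|\gamma|}\}}W_{i\gamma_0}w(\gamma).
\end{gather*}

Fix $i$. Every summand of $\psi_i$, $a_i$, $b_i$ or $c_i$ is a constant times a product of centered factors, one for each edge of some edge set, and each factor depends only on the entry of $W$ at its edge. By independence, summands with different edge sets are orthogonal in $L^2$. In $\psi_i$ and $a_i$, the edge set determines the summand. In $b_i$, it determines the path $(j,\gamma_0,\gamma_1,\dots)$ up to reversal. In $c_i$, it is a cycle through $i$ with a possibly empty tail attached at $i$, and it determines $\gamma$ up to the direction of the cycle.

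Thus at most two summands of any one sum share an edge set, and the second moment of the sum is at most twice the sum of the second moments. Now sum over $i$, and use \eqref{eq:mass}, $|\gamma|\le N$ and $\bbE(W_{ij}^2-1/N)^2\le C/N^2$. We get
\begin{align*}
\bbE\|\psi\|^2&\le2\sum_{m\ge0}s^m=2n^{1/6},\\
\bbE\big(\|a\|^2+\|b\|^2+\|c\|^2\big)&\le2\sum_{m=0}^{N}\Big(\frac{m^2}{N^2}+\frac CN+\frac mN\Big)s^m
\le\frac{C}{N(1-s)^2}\le Cn^{-2/3}.
\end{align*}

Finally, $s+s^{-1}-2=(1-s)^2/s\le Cn^{-1/3}$, so $\|((s+s^{-1})I-W)v\|\le Cn^{-1/3}$ for every $v\in\cV$. Taking the inner product of \eqref{eq:identity} with $v$ yields
\[
\sup_{v\in\cV}|\theta^\top v|\le Cn^{-1/3}\|\psi\|+\|a\|+\|b\|+\|c\|.
\]
The right side has second moment at most $C(n^{-2/3}n^{1/6}+n^{-2/3})\le Cn^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:null}}

With probability tending to one, $\tilde A$ equals the matrix obtained by using the true labels in \eqref{eq:At}. It suffices to prove the theorem for that matrix, so we replace $\widehat g_x$ and $\widehat g_y$ by $g$. No conditioning is involved.

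\medskip\noindent\emph{Step 1: the estimation error.}
Let $\widehat B_{kl}=(\widehat B^x_{kl}\widehat B^y_{kl})^{1/2}$ and $\varepsilon_{kl}=\widehat B_{kl}-B_{kl}$. For large $n$, each of $\widehat B^x_{kl}$ and $\widehat B^y_{kl}$ averages at least $n_kn_l/4$ independent Bernoulli variables with mean $B_{kl}$, and so has variance at most $1/(n_kn_l)$. Since $\widehat B_{kl}$ lies between them, $\bbE\varepsilon_{kl}^2\le2/(n_kn_l)$. Markov's inequality and Assumption \ref{Ass:2} give
\begin{equation}\label{eq:eps}
\sum_{k,l}n_kn_l\,\varepsilon_{kl}^2=O_p(K^2),\qquad
\Big(\sum_{k,l}\varepsilon_{kl}^2\Big)^{1/2}=O_p(K^2/n).
\end{equation}
In particular, with probability tending to one, all $\widehat B_{kl}$ lie in a fixed compact subinterval of $(0,1)$. On this event the numbers
\[
\rho_{kl}=\sqrt{\frac{B_{kl}(1-B_{kl})}{\widehat B_{kl}(1-\widehat B_{kl})}}-1,\qquad
d_{kl}=\frac{-2\varepsilon_{kl}}{\sqrt{2N\widehat B_{kl}(1-\widehat B_{kl})}}
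\]
satisfy $|\rho_{kl}|\le C|\varepsilon_{kl}|$ and $|d_{kl}|\le Cn^{-1/2}|\varepsilon_{kl}|$, and
\[
\tilde A=W+\Delta+F-\diag(\Delta),\qquad\text{where}\quad
\Delta_{ij}=d_{g(i)g(j)},\quad F_{ij}=\rho_{g(i)g(j)}W_{ij}.
\]
Split a unit vector $v$ into its parts $v^{(k)}$ supported on the communities. By the Cauchy--Schwarz inequality,
\[
|v^\top Fv|\le\|W\|\sum_{k,l}|\rho_{kl}|\,\|v^{(k)}\|\,\|v^{(l)}\|\le\|W\|\Big(\sum_{k,l}\rho_{kl}^2\Big)^{1/2}.
\]
Also $\|\diag(\Delta)\|=\max_k|d_{kk}|$, and the Frobenius norm gives $\|\Delta\|^2\le\sum_{k,l}n_kn_ld_{kl}^2$. Hence, by \eqref{eq:oracle} and \eqref{eq:eps},
\begin{equation}\label{eq:split}
\|\tilde A-(W+\Delta)\|=O_p(K^2/n),\qquad\|\Delta\|=O_p(Kn^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 2: the block-constant part.}
Let $u$ and $u'$ be unit eigenvectors for the largest eigenvalues of $W$ and $W+\Delta$, respectively. Using each as a test vector for the other matrix, we have
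\begin{equation}\label{eq:Rayleigh}
u^\top\Delta u\le\lambda_1(W+\Delta)-\lambda_1(W)\le (u')^\top\Delta u'.
\end{equation}
The two eigenvalues therefore differ by at most $\|\Delta\|$. For $v\in\{u,u'\}$, the eigenvalue equations give
\[
\|(2I-W)v\|\le|\lambda_1(W)-2|+2\|\Delta\|=o_p(n^{-1/3}),
\]
by \eqref{eq:oracle}, \eqref{eq:split} and $K=o(n^{1/6})$. So both $u$ and $u'$ belong to $\cV$ with probability tending to one.

Let $\theta^{(k)}$ be the indicator vector of community $k$, scaled to unit length. These $K$ vectors are deterministic and orthonormal, and their span contains the range of the symmetric matrix $\Delta$. By \eqref{eq:split}, Lemma \ref{Lemma:paths} and Markov's inequality,
\[
\sup_{v\in\cV}|v^\top\Delta v|\le\|\Delta\|\sum_{k=1}^K\sup_{v\in\cV}(v^\top\theta^{(k)})^2
=O_p(Kn^{-1/2})\,O_p(Kn^{-1/2})=O_p(K^2/n).
\]
With \eqref{eq:Rayleigh} and \eqref{eq:split}, this proves $\lambda_1(\tilde A)=\lambda_1(W)+O_p(K^2/n)$. The same step applied to $-W$ and $-\Delta$ proves the other half of \eqref{eq:compare}. Since $K^2/n=o(n^{-2/3})$, the limits \eqref{eq:limit} follow from \eqref{eq:oracle} and Slutsky's theorem. \hfill$\square$

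\end{document}
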